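# OPTIMAL PARAMETER SELECTION IN MANN'S ALGORITHM FOR PIECEWISE AFFINE AND PIECEWISE COERCIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** H.-K. Xu asked which parameters in Mann's algorithm $x_{n+1}=x_n-\alpha_n(x_n-Tx_n)$ give optimal convergence. We answer this question, in the worst-case sense and up to an absolute constant, for piecewise coercive nonexpansive mappings of a Hilbert space that have a fixed point. Every piecewise affine nonexpansive mapping of $\mathbb R^d$ is piecewise coercive. A mapping of this class has a modulus $\kappa$ and a finite number $m$ of drift speeds. A line search over $\alpha\ge0$ that knows neither number reduces the residual to $2\varepsilon\operatorname{dist}(x_0,\operatorname{Fix}(T))$ with $O(m\kappa\ln(1/\varepsilon))$ evaluations of $T$. For $m,\kappa\ge2$ and $\varepsilon\le(m\kappa)^{-8}$, we give an example on which every real parameter sequence needs $\frac18m\kappa\ln(1/\varepsilon)$ steps. Bounded parameters can need order $1/\varepsilon$ steps. For solvable monotone affine variational inequalities on polyhedra we obtain a global linear rate for the residual that depends only on the matrices of the problem. Our bound on $m$ is then exponential in the number of constraints.

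*2020 Mathematics Subject Classification*: 47H09, 47J26, 65K15.

*Key words and phrases*: Mann's algorithm, Line search, Piecewise affine mapping, Potential optimization, Variational inequality.

## 1. Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:H\to H$. The variational inequality problem (VIP) asks for $x^*\in K$ with

$$\langle f(x^*),x-x^*\rangle\ge0,\qquad x\in K. \tag{1.1}$$

Its solutions are the fixed points of $T=P_K(I-\lambda f)$, $\lambda>0$. This mapping is nonexpansive when $f$ is inversely strongly monotone and $\lambda$ is small. A fixed point of a nonexpansive $T:H\to H$ can be sought by Mann's algorithm [9],

$$x_{n+1}=x_n-\alpha_n(x_n-Tx_n). \tag{1.2}$$

Xu [14] treated (1.2) as a line search and posed the problem of choosing the $\alpha_n$ optimally. He proved weak convergence when $\alpha_n$ minimizes one of two potentials of Magnanti and Perakis [8] over a subinterval of $[0,1]$.

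We assume throughout that $\operatorname{Fix}(T)\neq\emptyset$, put $R=\operatorname{dist}(x_0,\operatorname{Fix}(T))$, and call $x$ an *$\varepsilon$-solution* if

$$\|x-Tx\|\le2\varepsilon R .$$

Plane rotations show that, over all nonexpansive mappings, no selection improves on the order $\varepsilon^{-2}$ of the number of steps taken by $\alpha_n\equiv\frac12$. A gain must therefore come from the structure of $T$.

The mappings that arise from affine VIPs and from linear and quadratic programs are piecewise affine. For each such mapping, Robinson's theorem [13] gives linear convergence with $\alpha_n\equiv\frac12$. The rate, however, depends on the constant terms of the pieces and can be arbitrarily poor. For example, take $K=[0,\infty)$, $f\equiv4\varepsilon$, $\lambda=1$ and $x_0=1$. Then $Tx=\max\{x-4\varepsilon,0\}$, and any selection with $|\alpha_n|\le a$ needs at least $(1-2\varepsilon)/(4a\varepsilon)$ steps. This applies to both rules in [14].

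Long stretches on which the residual is nearly constant are a familiar difficulty. Boley [2] described them for the alternating direction method of multipliers. The idea of crossing them with one long step appears in the "kicking" of Osher, Mao, Dong and Yin [12], and in the line search of Giselsson, Fält and Boyd [4]. The latter authors show that their search preserves convergence and observe large gains numerically. We know of no complexity bound that accounts for these gains.

We work with the following class. Write $G=\frac12(I-T)$.

**Definition 1.1.** A nonexpansive $T:H\to H$ is *piecewise coercive with modulus* $\kappa\ge1$ if $H$ is covered by finitely many sets $C_i$, each with a closed subspace $N_i$ and a vector $d_i\in N_i$, such that

$$P_{N_i}Gx=d_i,\qquad \kappa\langle Gx-Gy,x-y\rangle\ge\|P_{N_i^\perp}(x-y)\|^2,\qquad x,y\in C_i. \tag{1.3}$$

The numbers $\|d_i\|$ are the *speeds* of $T$. We denote by $m$ the number of distinct speeds.

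Thus on each piece $T$ drifts at a constant velocity along $N_i$, and $I-T$ is strongly monotone across $N_i$. The number $m$ is at most the number of pieces, and it can be much smaller. We prove the following for this class.

- Minimizing one explicit potential over $\alpha\ge0$ gives an $\varepsilon$-solution in $O(m\kappa\ln(m\kappa/\varepsilon))$ steps (Theorem 3.3).
- A bisection rule needs $O(m\kappa\ln(1/\varepsilon))$ evaluations of $T$, including those spent on searching. On every nonexpansive mapping with a fixed point it retains weak convergence and the bound $O(\varepsilon^{-2})$ (Theorem 4.2).
- For $m,\kappa\ge2$ and $\varepsilon\le(m\kappa)^{-8}$, these bounds are optimal up to an absolute constant. This holds even among real parameters chosen with full knowledge of $T$ (Theorem 5.1).
- Parameters fixed in advance cannot attain the order $\ln(1/\varepsilon)$ (Proposition 5.2).

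Section 6 applies these results to monotone affine VIPs and to nonlinear VIPs of the type studied by Bertsekas and Gafni [1]. For comparison, Hinder's bound [6] for a restarted primal-dual method on totally unimodular linear programs grows linearly with the magnitude of the data. Cole, Hertrich, Tao and Végh [3] obtain a bound for linear programs that is polynomial in the dimensions and the circuit imbalance, and cubic in the logarithm. They use an outer loop that fixes variables and modifies the costs. Our bound has a single logarithm, covers all monotone affine VIPs, and comes from the choice of $\alpha_n$ alone. Unlike theirs, our constant is in general exponential in the number of constraints.

The main tool, Proposition 2.3, holds for every nonexpansive mapping. It says that one evaluation of $T$ on the search ray detects, up to a polynomial factor and a shift of one step, how much the residual would fall during any given number of ordinary steps.

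## 2. Some Properties of the Search Ray and of Piecewise Coercive Mappings

Put $S=\frac12(I+T)=I-G$ and $\rho(x)=\|Gx\|^2$. Nonexpansiveness of $T$ is equivalent to

$$\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2,\qquad x,y\in H. \tag{2.1}$$

A Mann step is $x\mapsto x-tGx$ with $t=2\alpha$. We call $x\mapsto Sx$ an *ordinary step*. In the first three results $T$ is any nonexpansive mapping with a fixed point.

**Lemma 2.1.** *For all $y,z\in H$,*

$$\rho(z)\le\rho(y)+\|z-Sy\|^2,\qquad \rho(Sy)\le\rho(y)-\|GSy-Gy\|^2 .$$

*Proof.* Let $u=Gy-Gz$. By (2.1), $\|u\|^2\le\langle u,Gy\rangle+\langle u,Sy-z\rangle$. Hence

$$\rho(z)=\rho(y)-2\langle u,Gy\rangle+\|u\|^2\le\rho(y)-\|u\|^2+2\langle u,Sy-z\rangle .$$

Both assertions follow. ∎

For a point $x$ with $r=Gx\ne0$ we use the notation

$$z_t=x-tr,\qquad e(t)=Gz_t-r,\qquad \psi(t)=-\langle r,e(t)\rangle,\qquad L=\frac{\operatorname{dist}(x,\operatorname{Fix}(T))}{\|r\|}.$$

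By (2.1), $L\ge1$.

**Lemma 2.2.** *Let $0\le t\le t'$ and $\bar x\in\operatorname{Fix}(T)$.*

(i) *$\|e(t')-e(t)\|^2\le(t'-t)(\psi(t')-\psi(t))$. In particular, $\psi$ is nondecreasing and $\|e(t)\|^2\le t\psi(t)$.*

(ii) *$\rho(z_t)=\rho(x)-2\psi(t)+\|e(t)\|^2$. In particular, $\rho(x)-\rho(Sx)\ge\psi(1)$.*

(iii) *$\big(1-\|e(t)\|^2/\rho(x)\big)\|z_t-\bar x\|^2\le\|x-\bar x\|^2$.*

(iv) *$t\langle Gz_t,r\rangle\le L\|r\|\,\|Gz_t\|$. In particular, $t\le3L$ whenever $\|e(t)\|\le\frac12\|r\|$.*

*Proof.* Part (i) is (2.1) for $z_t$ and $z_{t'}$. Part (ii) follows by expanding $\|r+e(t)\|^2$ and using (i).

By (2.1) we also have $\langle Gz_t,z_t-\bar x\rangle\ge0$. With $\bar x$ the fixed point nearest to $x$, this gives (iv). For any $\bar x$ it gives

$$\|x-\bar x\|^2=\|z_t-\bar x+tr\|^2\ge\|z_t-\bar x\|^2-2t\|e(t)\|\,\|z_t-\bar x\|+t^2\rho(x).$$

Completing the square in the last two terms yields (iii). ∎

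We now compare the ray with the orbit of ordinary steps. Put

$$y_j=S^jx,\qquad \Delta_j=\rho(x)-\rho(y_j).$$

By Lemma 2.1, $\Delta_j$ is nondecreasing.

**Proposition 2.3.** *For every integer $j\ge0$,*

$$\|y_j-z_j\|^2\le j^3\min\{\Delta_j,\psi(j)\}, \tag{2.2}$$

$$\psi(j)\le(j+1)^3\Delta_{j+1},\qquad \Delta_j\le(j+1)^3\psi(j+1). \tag{2.3}$$

*Proof.* We may assume $j\ge1$. Lemma 2.1 and the Cauchy–Schwarz inequality give $\|Gy_i-r\|^2\le i\Delta_i$. Since $y_j-z_j=\sum_{i<j}(r-Gy_i)$, the first bound in (2.2) follows. Next, $Sz_i=z_{i+1}-e(i)$, so

$$\|y_{i+1}-z_{i+1}\|\le\|y_i-z_i\|+\|e(i)\|.$$

Together with Lemma 2.2(i), this gives the second bound.

For any $y,z$ and $u=Gy-Gz$, inequality (2.1) implies

$$\langle u,r\rangle\ge\|u\|^2-\|u\|\,\|y-z-r\|\ge-\tfrac14\|y-z-r\|^2. \tag{2.4}$$

Note also that $2\langle r,r-Gy_i\rangle=\Delta_i+\|r-Gy_i\|^2$ lies between $\Delta_i$ and $(i+1)\Delta_i$. Applying (2.4) to the pair $(z_j,y_{j+1})$, we get

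$$\psi(j)\le\langle r,r-Gy_{j+1}\rangle+\tfrac14\|z_{j+1}-y_{j+1}\|^2\le\Big(\frac{j+2}2+\frac{(j+1)^3}4\Big)\Delta_{j+1}.$$

Applying it to the pair $(y_j,z_{j+1})$, we get

$$\Delta_j\le2\langle r,r-Gy_j\rangle\le2\psi(j+1)+\tfrac12\|y_j-z_j\|^2\le\big(2+\tfrac12j^3\big)\psi(j+1).$$

Both coefficients are at most $(j+1)^3$. ∎

**Proposition 2.4.** *Suppose that $\mathbb R^d$ is covered by finitely many sets $C_i$, on each of which the nonexpansive mapping $T$ agrees with a nonexpansive affine mapping, say $Gx=M_ix+q_i$. Then $T$ is piecewise coercive with modulus $\sigma^{-2}$, where $\sigma\in(0,1]$ is any lower bound for the nonzero singular values of the $M_i$.*

*Proof.* We have $\langle M_iu,u\rangle\ge\|M_iu\|^2$. In particular $M_i$ is monotone, so $N_i=\ker M_i$ equals $\ker M_i^{\mathsf T}$. Thus $P_{N_i}Gx=P_{N_i}q_i$ on $C_i$, and $\langle M_iu,u\rangle\ge\sigma^2\|P_{N_i^\perp}u\|^2$. ∎

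Every piecewise affine nonexpansive mapping satisfies this hypothesis, since its polyhedral pieces with nonempty interior cover $\mathbb R^d$.

For the rest of this section, $T$ is piecewise coercive. Let $\Sigma$ be the set of its $m$ squared speeds. Since $T$ has a fixed point, $0\in\Sigma$. For a number $\rho\ge0$, define its *level* and its *excess* by

$$s(\rho)=\max\{s\in\Sigma:s\le\rho\},\qquad \gamma(\rho)=\rho-s(\rho).$$

**Lemma 2.5.** *Let $Gx\neq0$ and $\gamma=\gamma(\rho(x))$. Then $\gamma\le7\kappa\,\psi(\frac12)$, and therefore*

$$\rho(Sx)\le\rho(x)-\frac{\gamma}{7\kappa}. \tag{2.5}$$

*If $\rho(x)$ has level $0$, then $L\le14\kappa$.*

*Proof.* Put $\eta=\psi(\frac12)$. The function $\psi$ is Lipschitz. So the set of $t\in(0,\frac12)$ at which $\psi'(t)$ exists and is at most $2\eta$ has positive measure. For some $i$, uncountably many of these $t$ satisfy $z_t\in C_i$. Choose one of them that is a limit of others.

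Applying (1.3) to the corresponding points and passing to the limit, we obtain

$$\|P_{N_i^\perp}r\|^2\le\kappa\psi'(t)\le2\kappa\eta .$$

Since $\|e(t)\|^2\le\eta/2$ and $P_{N_i}Gz_t=d_i$, it follows that

$$\|d_i\|^2\le\rho(z_t)\le\|d_i\|^2+\big(\sqrt{2\kappa}+\sqrt{1/2}\big)^2\eta .$$

By Lemma 2.2(i) and (ii), $0\le\rho(x)-\rho(z_t)\le2\eta$. Hence $0\le\rho(x)-\|d_i\|^2\le7\kappa\eta$, which proves the first claim. Lemma 2.2(ii) now gives (2.5).

At level $0$, (2.5) shows that $\rho(y_j)\le(1-\frac1{7\kappa})^j\rho(x)$. The orbit therefore has length at most $14\kappa\|r\|$ and converges to a fixed point. ∎

Inequality (2.5) is trivially true at fixed points as well. The next lemma shows that the orbit falls abruptly once it enters a gap of $\Sigma$.

**Lemma 2.6.** *Let $0\le b<B$, and suppose that $\Sigma$ does not meet $(\rho(x)-B,\rho(x)-b)$. If $\psi(j)>(j+1)^3b$ for an integer $j\ge0$, then $\Delta_{j+2}\ge B/(7\kappa)$.*

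*Proof.* By (2.3), $\Delta_{j+1}>b$. So the level of $\rho(y_{j+1})$ is at most $\rho(x)-B$, and its excess is at least $B-\Delta_{j+1}$. By (2.5),

$$\Delta_{j+2}\ge\Delta_{j+1}+\frac{B-\Delta_{j+1}}{7\kappa}\ge\frac B{7\kappa}.\qquad ∎$$

The speeds may be arbitrarily close to one another, and our estimates must not depend on their spacing. A counting argument takes care of this.

Fix $\Lambda\ge\max\{m,3\}$. Call a number $\rho>0$ with excess $\gamma$ *isolated* if $\Lambda\gamma<\rho$ and $\Sigma$ does not meet $[\rho-\Lambda\gamma,\rho-2\gamma)$. This holds automatically when $\gamma=0$. Since $\Sigma$ is finite, for an isolated $\rho$ there is $B$ with

$$\Lambda\gamma<B\le\rho,\qquad \Sigma\cap(\rho-B,\rho-2\gamma)=\emptyset . \tag{2.6}$$

For $s\in\Sigma$ and $l\in\mathbb Z$, the *cell* $(s,l)$ is the interval of numbers with level $s$ and excess in $[\Lambda^l,\Lambda^{l+1})$.

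**Lemma 2.7.** *The numbers in $[1/\Lambda,1]$ that are not isolated lie in at most $8m$ cells.*

*Proof.* Let such a number $\rho$, with excess $\gamma$, lie in the cell $(s,l)$. Let $s^+$ be the successor of $s$ in $\Sigma$, with $s^+=\infty$ if there is none. We distinguish three cases.

*Case 1:* $\Lambda\gamma\ge\rho$. Then $\Lambda^{-2}\le\gamma\le1$. This allows three values of $l$ for each $s$.

*Case 2:* $s^+-s\le\Lambda^{l+2}$. Since also $s^+-s>\gamma\ge\Lambda^l$, this allows two values of $l$ for each $s$.

*Case 3:* neither of these holds. Then some $s'\in\Sigma$ satisfies $\gamma<s-s'<\Lambda\gamma$, so that $\Lambda^l<s-s'<\Lambda^{l+2}$. Assign to the cell a longest gap between consecutive points of $\Sigma\cap[s',s]$. As $m\le\Lambda$, the length of this gap lies in $(\Lambda^{l-1},\Lambda^{l+2})$. So each gap is compatible with at most three values of $l$.

The gap and $l$ determine $s$. Indeed, $s$ is the first point of $\Sigma$, at or above the upper end of the gap, for which $s^+-s>\Lambda^{l+2}$. This case therefore accounts for at most $3(m-1)$ cells. ∎

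## 3. Potential Optimization on the Half-Line

Write $x(\alpha)=x-\alpha(x-Tx)$ and $v(\alpha)=x(\alpha)-Tx(\alpha)$. We use the potential and the rule

$$g^x(\alpha)=\|v(\alpha)\|^2+\|v(\alpha)-v(0)\|^2,\qquad \alpha_n\in\operatorname*{arg\,min}_{\alpha\ge0}g^{x_n}(\alpha). \tag{3.1}$$

Equivalently, the new residual vector is brought as close as possible to half of the old one. Any minimizer may be taken, and the algorithm stops at a fixed point.

In the notation of Section 2, $g^x(t/2)=4g(t)$, where

$$g(t)=\rho(z_t)+\|e(t)\|^2=\rho(x)-2\psi(t)+2\|e(t)\|^2 . \tag{3.2}$$

**Lemma 3.1.** *The function $g$ attains its minimum on $[0,\infty)$. For every minimizer $t$ and every $\bar x\in\operatorname{Fix}(T)$,*

$$\rho(z_t)\le g(t)\le\rho(x)-\psi(\tfrac12),\qquad \|Gz_t\|\,\|z_t-\bar x\|\le\|Gx\|\,\|x-\bar x\| .$$

*Proof.* We have $g(t)=\rho(x)-2\langle Gz_t,r\rangle+2\rho(z_t)$. If $g(t)\le\rho(x)-c$ with $c>0$, then $\langle Gz_t,r\rangle\ge c/2$ and $\|Gz_t\|\le\|r\|$. Lemma 2.2(iv) then gives

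$$t\le2L\rho(x)/c. \tag{3.3}$$

So either $0$ is a minimizer, or one exists by compactness.

By (3.2) and Lemma 2.2(i), $g(\frac12)\le\rho(x)-\psi(\frac12)$. Finally, $g(t)\le\rho(x)$ means that $1-\|e(t)\|^2/\rho(x)\ge\rho(z_t)/\rho(x)$. The last assertion thus follows from Lemma 2.2(iii). ∎

For piecewise coercive $T$ and $0<\varepsilon\le\frac12$ we fix, here and in Section 4,

$$J=\max\{100,\ m,\ 7\kappa,\ 3\varepsilon^{-2}+4\},\qquad \Lambda=J^{24}.$$

These numbers occur only in the analysis.

**Lemma 3.2.** *Let $T$ be piecewise coercive. If $\rho(x)$ is isolated and $L\le\varepsilon^{-2}$, then $\min_{t\ge0}g(t)<s(\rho(x))$.*

*Proof.* Take $B$ from (2.6) and put $b=2B/\Lambda>2\gamma$. The integer $j_0=\lfloor3L\rfloor+1$ is at most $J-3$. By Lemma 2.2(i) and (iv),

$$\psi(j_0)\ge\frac{\|e(j_0)\|^2}{J}>\frac{\rho(x)}{4J}\ge\frac B{4J}>J^3b .$$

Hence there is a least integer $j\ge0$ with $\psi(j)>(j+1)^3b$, and $1\le j\le J-3$. Minimality, Lemma 2.6 and (2.3) give

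$$\psi(j-1)\le J^3b,\qquad \psi(j+3)\ge\frac{\Delta_{j+2}}{J^3}\ge\frac B{J^4}>J^{19}b .$$

Put $t_i=j-1+i/2$ for $0\le i\le8$. By these two inequalities there is $i\le7$ with

$$\psi(t_i)\le J^{3+2i}b,\qquad \eta:=\psi(t_{i+1})>J^{5+2i}b .$$

By Lemma 2.2(i),

$$\|e(t_i)\|^2\le J\psi(t_i)\le\frac\eta{100},\qquad \|e(t_{i+1})-e(t_i)\|^2\le\frac\eta2 .$$

Therefore $\|e(t_{i+1})\|^2\le\frac34\eta$. Now (3.2) gives $g(t_{i+1})\le\rho(x)-\eta/2<\rho(x)-\gamma$. ∎

**Theorem 3.3.** *Let $T:H\to H$ be piecewise coercive with modulus $\kappa$ and $m$ speeds, and let $\operatorname{Fix}(T)\ne\emptyset$. Let the parameters in (1.2) be chosen by (3.1). Then, for $0<\varepsilon\le\frac12$, the iterate $x_n$ is an $\varepsilon$-solution for all*

$$n\ge Cm\kappa\ln(m\kappa/\varepsilon),$$

*where $C$ is an absolute constant. Moreover, $\{x_n\}$ converges in norm to a fixed point.*

*Proof.* The rule is invariant under scaling, so let $R=1$. By Lemmas 2.5 and 3.1, the numbers $\rho_n=\rho(x_n)\le1$ satisfy

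$$\rho_{n+1}\le\rho_n-\frac{\gamma(\rho_n)}{7\kappa},\qquad \|Gx_n\|\operatorname{dist}(x_n,\operatorname{Fix}(T))\le1 . \tag{3.4}$$

We count the indices with $\rho_n>\varepsilon^2$. For each of them, $L\le\varepsilon^{-2}$ by (3.4).

If $\rho_n$ is isolated, Lemma 3.2 shows that $\rho_{n+1}$ has a lower level. This happens at most $m$ times. The remaining $\rho_n$ lie in $8m$ cells, by Lemma 2.7. By (3.4), a cell contains at most $1+7\kappa\ln\Lambda$ terms of the sequence. The total is at most $9m+56m\kappa\ln\Lambda$, which proves the bound.

In particular $\rho_n\to0$. From some index on, $\rho_n$ has level $0$ and decays geometrically. For these indices $L\le14\kappa$, and (3.3) with $c=\rho_n/(7\kappa)$ bounds the parameters. Thus $\sum\|x_{n+1}-x_n\|<\infty$, and the limit is a fixed point. ∎

## 4. A Bisection Method

Theorem 3.3 does not count the cost of minimizing the potential. The following rule uses only evaluations of $T$. It proceeds in rounds numbered $k=2,3,\dots$, and stops if a round starts at a fixed point.

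Suppose round $k$ starts at $x$. Put $b=k(\rho(x)-\rho(Sx))$. Say that an integer $t\ge0$ *passes* if

$$\|Gz_t-Gx\|^2\le\min\{(t+1)^4b,\ \rho(x)/k^2\}. \tag{4.1}$$

The round has three parts.

(a) Test $t=1,2,4,\dots$ until one fails. Then bisect to find an integer $t\ge0$ such that $t$ passes and $t+1$ fails. Let $q$ be the number of tests made.

(b) If $\rho(S^4z_t)<\rho(Sx)$, move to $z_t$ and then take four ordinary steps. Otherwise move to $Sx$.

(c) Take $q$ further ordinary steps.

The points visited form a Mann sequence, with parameters $t/2$ and $\frac12$. The integer $0$ passes, and by Lemma 2.2(iv) every integer above $3L$ fails. Hence $1\le q=O(\ln(2L))$. A round uses at most $2q+6\le8q$ evaluations of $T$, and it ends at a point where $\rho\le\rho(Sx)$.

**Lemma 4.1.** *Let $T$ be piecewise coercive. Suppose that round $k$ starts at $x$, where $14\kappa\le k\le J$, $L\le\varepsilon^{-2}$ and $\rho(x)$ is isolated. Then the round ends at a lower level.*

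*Proof.* Let $s$ and $\gamma$ be the level and excess of $\rho(x)$. If $\rho(Sx)<s$, there is nothing to prove. Otherwise (2.5) gives

$$2\gamma\le b\le J\gamma .$$

The number $B$ in (2.6) then satisfies $J^{23}b<B\le\rho(x)$.

Let $t$ be the integer found in (a). Since $t+2\le J$, we have $(t+2)^4b\le\rho(x)/k^2$. The failure of $t+1$ therefore means that $\|e(t+1)\|^2>(t+2)^4b$. It follows that $\psi(t+1)>(t+2)^3b$, and Lemma 2.6 gives $\Delta_{t+3}\ge B/J$.

*Case 1:* $\psi(t)>(t+1)^4b$. Since $t$ passes, Lemma 2.2(ii) gives $\rho(z_t)<\rho(x)-b\le s$. Hence $\rho(S^4z_t)<s$.

*Case 2:* $\psi(t)\le(t+1)^4b$. By (2.2), $\|z_t-y_t\|^2\le J^7b$. Lemma 2.1 and the nonexpansiveness of $S$ yield

$$\rho(S^4z_t)\le\rho(y_{t+3})+\|S^4z_t-S^4y_t\|^2\le\rho(x)-\frac BJ+J^7b<\rho(x)-b\le s .$$

In both cases the long step is accepted and the level drops. ∎

**Theorem 4.2.** *Let $T:H\to H$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. Let $\{x_n\}$ be generated by* (a)–(c)*, and let $0<\varepsilon\le\frac12$. There is an absolute constant $C$ for which the following hold.*

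(i) *The sequence converges weakly to a fixed point. It reaches an $\varepsilon$-solution within $C\varepsilon^{-2}$ evaluations of $T$.*

(ii) *If $T$ is piecewise coercive with modulus $\kappa$ and $m$ speeds, the sequence converges in norm. It reaches an $\varepsilon$-solution within $Cm\kappa\ln(1/\varepsilon)$ evaluations of $T$.*

*In both cases the $\varepsilon$-solution is the end of a round, and all later rounds also end at $\varepsilon$-solutions.*

*Proof.* (i) Let $\bar x\in\operatorname{Fix}(T)$. By (2.1), an ordinary step from $y$ lowers the squared distance to $\bar x$ by at least $\rho(y)$. By (4.1) and Lemma 2.2(iii), the long step of round $k$ multiplies this squared distance by at most $(1-k^{-2})^{-1}$. The product of these factors over $k\ge2$ is $2$. Hence $\lim_n\|x_n-\bar x\|$ exists.

Normalize $R=1$ and let $\bar x$ be the fixed point nearest to $x_0$. Then $\|x_n-\bar x\|^2\le2$. The sum of $\rho(y)$ over all ordinary steps is at most $1+\sum_{k\ge2}2k^{-2}\le3$. In view of (c), the numbers $q$ of the rounds that end with $\rho>\varepsilon^2$ have sum at most $3\varepsilon^{-2}$.

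Call a round *early* if it starts with $\rho>\varepsilon^2$. Every early round satisfies

$$k\le3\varepsilon^{-2}+2,\qquad L\le\sqrt2/\varepsilon\le\varepsilon^{-2},\qquad q=O(\ln(1/\varepsilon)). \tag{4.2}$$

All early rounds but the last end with $\rho>\varepsilon^2$. So the early rounds use $O(\varepsilon^{-2})$ evaluations in total.

Within a round, $\|Gx_n\|$ never exceeds $\frac32$ times its value at the start. Thus $Gx_n\to0$. By the demiclosedness principle [5], every weak cluster point of $\{x_n\}$ is fixed. Since the distance to each fixed point converges, Opial's argument [11] gives weak convergence.

(ii) If $7m\kappa>\varepsilon^{-2}$, the bound follows from (i). Otherwise $\ln\Lambda=O(\ln(1/\varepsilon))$, and we estimate the sum of $q$ over the early rounds.

There are fewer than $14\kappa$ rounds with $k<14\kappa$. By Lemma 4.1 and (4.2), at most $m$ other early rounds start at an isolated value. These two groups contribute $O((m+\kappa)\ln(1/\varepsilon))$.

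Every remaining early round starts in one of the $8m$ cells of Lemma 2.7. The rounds starting in a given cell are consecutive. In all of them but the last, the steps of (c) begin and end in that cell. Each such step multiplies the excess by at most $1-\frac1{7\kappa}$. Hence the cell contributes at most $7\kappa\ln\Lambda+O(\ln(1/\varepsilon))$. Summing over the cells proves the bound.

Eventually all rounds start at level $0$. Then $L\le14\kappa$, so $t$ and $q$ are bounded. The length of a round is therefore at most a constant times its initial residual. These residuals decay geometrically by (2.5), so the sequence converges in norm. ∎

## 5. Optimality of the Selection

The example below is the direct sum of a plane rotation and a smoothed form of the maximum function used in the lower bounds of Nemirovski and Yudin [10]. The maximum function forces many long steps. Each long step enlarges the rotating component, which no real parameter can shrink quickly.

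For $\kappa\ge2$ put $\omega=(1+\mathrm i\sqrt{\kappa-1})/\kappa$, so that $\operatorname{Re}\omega=|\omega|^2=1/\kappa$. For real $t$ we have $|1-t\omega|^2=1+(t^2-2t)/\kappa$. Hence

$$|1-t\omega|^2\ge1-\frac1\kappa\ge e^{-2/\kappa}\quad(t\in\mathbb R),\qquad |1-t\omega|^2\ge\frac{t^2}{2\kappa}\quad(|t|\ge4). \tag{5.1}$$

**Theorem 5.1.** *Let $m\ge2$, $\kappa\ge2$ and $0<\varepsilon\le(m\kappa)^{-8}$. There are a piecewise affine nonexpansive mapping of $\mathbb R^{m+1}$, with a fixed point, modulus $\kappa$ and $m$ speeds, and a point $x_0$, with the following property. For every real sequence $\{\alpha_k\}$, if the Mann iterate $x_n$ is an $\varepsilon$-solution, then*

$$n\ge\tfrac18\,m\kappa\ln(1/\varepsilon).$$

*Proof.* Let $d=m-1$ and $D=\{u\in\mathbb R^d:u\ge0,\ \sum_iu_i\le1\}$. On $\mathbb R^d\times\mathbb C$ define

$$G(u,\zeta)=(P_Du,\ \omega\zeta),\qquad T=I-2G .$$

Then (2.1) holds, $T$ is piecewise affine, and $T0=0$.

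For each face $F$ of $D$, consider the set on which $P_Du$ lies in the relative interior of $F$. On this set $P_D$ is the projection onto the affine hull of $F$. So (1.3) holds with $N=(F-F)^\perp\times\{0\}$, and the speed is the distance from $0$ to that affine hull. The speeds are thus $0$ and $j^{-1/2}$, $1\le j\le d$.

Recall that $(P_Du)_i=\max\{u_i-\tau,0\}$, where $\tau\ge0$, and that $\tau=0$ unless the coordinates of $P_Du$ sum to $1$. Consequently,

$$(P_Du)_i>0\ \Longrightarrow\ \max_ju_j<u_i+1,\qquad \|P_Du\|<d^{-1/2}\ \Longrightarrow\ \max_ju_j<1. \tag{5.2}$$

Put $h=1/(4d^2\varepsilon)$. Since $8d^2\kappa\le(m\kappa)^4\le\varepsilon^{-1/2}$, we have $h/(2\kappa)\ge\varepsilon^{-1/2}\ge16$. Write $x_k=(u^k,\zeta_k)$ and $t_k=2\alpha_k$, and start from

$$u^0_i=(d+1-i)(h+1),\qquad \zeta_0=\sqrt\kappa .$$

Then $R\le\|x_0\|\le2d^{3/2}h$, so $\varepsilon R\le\frac12d^{-1/2}$. If $x_n$ is an $\varepsilon$-solution, it follows that $\max_ju^n_j<1$ and $|\zeta_n|\le|\zeta_0|$.

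Let $n_i$ be the first index with $(P_Du^{n_i})_i>0$. Every coordinate has moved by time $n$, so $n_i<n$. Put $n_{d+1}=n$. Coordinate $i$ keeps its initial value up to time $n_i$. By (5.2),

$$u_i^{n_{i+1}}<u_i^0-h,\qquad 1\le i\le d .$$

Hence $n_i<n_{i+1}$. As step $k$ changes a coordinate by at most $|t_k|$, we get

$$\sum_{n_i\le k<n_{i+1}}|t_k|\ge h,\qquad 1\le i\le d .$$

So there are $d$ distinct indices $k<n$ with $|t_k|\ge h/n$.

If $n>\sqrt h$, then

$$n>\varepsilon^{-1/4}\ge m\kappa\,\varepsilon^{-1/8}\ge\tfrac18m\kappa\ln(1/\varepsilon).$$

If $n\le\sqrt h$, those $d$ steps have $|t_k|\ge\sqrt h\ge4$. By (5.1),

$$1\ge\frac{|\zeta_n|^2}{|\zeta_0|^2}\ge\Big(\frac h{2\kappa}\Big)^de^{-2n/\kappa}\ge\varepsilon^{-d/2}e^{-2n/\kappa}.$$

Thus $n\ge\frac14d\kappa\ln(1/\varepsilon)$, and $d\ge m/2$ completes the proof. ∎

The example in the Introduction shows that the parameters must be unbounded. They must also depend on the iterates.

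**Proposition 5.2.** *There are $c>0$ and a piecewise affine nonexpansive mapping of $\mathbb R^3$, with a fixed point and $m=\kappa=2$, such that the following holds for all small $\varepsilon$. If one real sequence $\{\alpha_k\}$ produces an $\varepsilon$-solution within $n$ steps from every starting point, then $n\ge c\ln^2(1/\varepsilon)$.*

*Proof.* Let $\kappa=2$ and $G(u,\zeta)=(P_{[-1,1]}u,\omega\zeta)$ on $\mathbb R\times\mathbb C$. The speeds are $0$ and $1$. Put $h=1/(4\varepsilon)$ and consider the starting points $(u,\sqrt2)$ with $h\le u\le2h$. For these points $\varepsilon R<1$.

We may replace $n$ by the largest, over these points, of the first index of an $\varepsilon$-solution. Then $|\zeta_n|\le|\zeta_0|$. Let $l$ be the number of $k<n$ with $|t_k|\ge\sqrt h$. By (5.1), $n\ge l\ln(h/4)$.

Until the first coordinate enters $[-1,1]$, step $k$ changes it by $\pm t_k$. So every $u\in[h,2h]$ lies within $1+n\sqrt h$ of a combination of the $l$ long steps with coefficients in $\{0,\pm1\}$. This gives

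$$h\le2\cdot3^l(1+n\sqrt h).$$

Hence either $n\ge h^{1/4}$ or $3^l\ge h^{1/4}/4$. In both cases $n\ge c\ln^2(1/\varepsilon)$. ∎

## 6. An Application to VIP

We return to (1.1) with a polyhedral set

$$K=\{x\in H:\langle a_j,x\rangle\le\beta_j,\ 1\le j\le p\}.$$

For $\mathcal I\subset\{1,\dots,p\}$ let $V_{\mathcal I}=\{u:\langle a_j,u\rangle=0,\ j\in\mathcal I\}$. If $\mathcal I$ is the set of active constraints at both $P_Kw$ and $P_Kw'$, then

$$w-P_Kw\in V_{\mathcal I}^\perp,\qquad P_Kw-P_Kw'=P_{V_{\mathcal I}}(w-w'). \tag{6.1}$$

First let $H=\mathbb R^d$ and $f(x)=Mx+c$, where $M$ is monotone and need not be symmetric. This includes the optimality systems of linear and convex quadratic programs. We use the nonexpansive mapping of Lions and Mercier [7],

$$T=(2P_K-I)\big(2(I+f)^{-1}-I\big), \tag{6.2}$$

for which (1.2) is the relaxed Douglas–Rachford method. With $x=(I+f)^{-1}z$ one has $Gz=x-P_K(x-f(x))$, the natural residual of (1.1).

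**Theorem 6.1.** *Given a monotone matrix $M$ and vectors $a_1,\dots,a_p$, there is a constant $C_0$ with the following property. Let $c$ and $\beta$ be any vectors for which (1.1) is solvable, and let $0<\varepsilon\le\frac12$. From any starting point, the method of Section 4 applied to (6.2) reaches a point $z$ such that $x=(I+f)^{-1}z$ satisfies*

$$\|x-P_K(x-f(x))\|\le\varepsilon R$$

*within $C_0\ln(1/\varepsilon)$ evaluations of $T$.*

*Proof.* By (6.1), $T$ has at most $2^p$ affine pieces. Their linear parts are the nonexpansive matrices $(2P_{V_{\mathcal I}}-I)(2(I+M)^{-1}-I)$, which involve neither $c$ nor $\beta$. Apply Proposition 2.4 and Theorem 4.2. ∎

Now let $H$ be any Hilbert space, and let

$$f(x)=A^*\varphi(Ax)+c. \tag{6.3}$$

Here $A$ is a nonzero bounded linear operator with closed range from $H$ into a Hilbert space. The mapping $\varphi$ is defined on all of that space and is $\mu$-strongly monotone and $\ell$-Lipschitz. It need not be a gradient. For $c=0$ this is the form used in [1] for traffic assignment, and $c$ allows for fixed route costs.

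The mapping $f$ is $\nu$-inversely strongly monotone with $\nu=\mu/(\ell\|A\|)^2$. So $T=P_K(I-\lambda f)$ is nonexpansive for $0<\lambda\le\nu$.

Put $N_{\mathcal I}=V_{\mathcal I}\cap\ker A$. The operator $u\mapsto(Au,P_{V_{\mathcal I}^\perp}u)$ has kernel $N_{\mathcal I}$. Its range is closed, because the range of its adjoint is the sum of a closed and a finite-dimensional subspace. Hence there is $\sigma\in(0,1]$, depending only on $A$ and the $a_j$, such that

$$\sigma^2\|P_{N_{\mathcal I}^\perp}u\|^2\le\|Au\|^2+\|P_{V_{\mathcal I}^\perp}u\|^2\qquad\text{for all }u\text{ and }\mathcal I. \tag{6.4}$$

**Theorem 6.2.** *Let $K$ be polyhedral as above, let $f$ be given by (6.3), and suppose that (1.1) is solvable. For $0<\lambda\le\nu$, the mapping $T=P_K(I-\lambda f)$ is piecewise coercive with*

$$\kappa=\frac4{\sigma^2}\Big(2+\frac1{\lambda\mu}\Big),\qquad m\le\min\{2^p,\ (p+1)^{\dim\ker A}\}.$$

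*Consequently the method of Section 4 converges in norm to a solution of (1.1). For $0<\varepsilon\le\frac12$ it finds an $\varepsilon$-solution within $Cm\kappa\ln(1/\varepsilon)$ evaluations of $T$, uniformly in $c$, $\beta$ and $x_0$.*

*Proof.* Let $C_{\mathcal I}$ be the set of $x$ for which $\mathcal I$ is the active set at $Tx$. Write $V=V_{\mathcal I}$ and $N=N_{\mathcal I}$. For $x\in C_{\mathcal I}$, (6.1) gives

$$P_NGx=\tfrac\lambda2P_Nf(x)=\tfrac\lambda2P_Nc .$$

So the speed depends only on $N$. Each $N$ is cut out of $\ker A$ by at most $\dim\ker A$ of the $p$ hyperplanes. This proves the bound on $m$.

For $x,y\in C_{\mathcal I}$ put $u=x-y$ and $w=\lambda(f(x)-f(y))$. Then

$$Tx-Ty=P_V(u-w),\qquad \|w\|^2\le\langle w,u\rangle,\qquad \lambda\mu\|Au\|^2\le\langle w,u\rangle .$$

It follows that

$$4\langle Gx-Gy,u\rangle\ge\|u\|^2-\|Tx-Ty\|^2\ge\langle w,u\rangle+\|P_{V^\perp}(u-w)\|^2=:W .$$

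Moreover, $\|Au\|^2\le W/(\lambda\mu)$ and

$$\|P_{V^\perp}u\|^2\le2\|w\|^2+2\|P_{V^\perp}(u-w)\|^2\le2W .$$

Now (6.4) gives (1.3), and Theorem 4.2 applies. ∎

When $\dim\ker A$ is fixed, the bound on $m$ is polynomial in the number of constraints. In general it is exponential. Theorem 5.1 shows that the dependence on the number of speeds cannot be improved, but its example has dimension $m+1$. We do not know whether some other selection replaces $m$ by a polynomial in the dimension and the number of constraints.

## References

1. D. P. Bertsekas and E. M. Gafni, Projection methods for variational inequalities with application to the traffic assignment problem, *Math. Programming Stud.*, **17** (1982), 139-159.

2. D. Boley, Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs, *SIAM J. Optim.*, **23** (2013), 2183-2207.

3. R. Cole, C. Hertrich, Y. Tao and L. A. Végh, A first order method for linear programming parameterized by circuit imbalance, arXiv:2311.01959.

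4. P. Giselsson, M. Fält and S. Boyd, Line search for averaged operator iteration, arXiv:1603.06772.

5. K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

6. O. Hinder, Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs, arXiv:2309.03988.

7. P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, **16** (1979), 964-979.

8. T. L. Magnanti and G. Perakis, Solving variational inequality and fixed point problems by line searches and potential optimization, *Math. Program. Ser. A*, **101** (2004), 435-461.

9. W. R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.*, **4** (1953), 506-510.

10. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

11. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591-597.

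12. S. Osher, Y. Mao, B. Dong and W. Yin, Fast linearized Bregman iteration for compressive sensing and sparse denoising, *Commun. Math. Sci.*, **8** (2010), 93-111.

13. S. M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Programming Stud.*, **14** (1981), 206-214.

14. H.-K. Xu, The parameter selection problem for Mann's fixed point algorithm, *Taiwanese J. Math.*, **12** (2008), 1911-1920.
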